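\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Online Control of Single-Input Systems:\\ $T^{1/4}$ Regret for General Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online control of a known, fully observed linear system with i.i.d.\ Gaussian disturbances and adversarial convex costs. Regret is the expected cost over $T$ steps minus that of the best linear dynamic controller. The known worst-case bound for convex costs is $\tilde{\cO}(\sqrt T)$, and the known faster rates need curvature of the costs. We show that the system can supply the curvature instead. For every controllable single-input system, one adaptive gradient controller has regret $\cO(T^{1/4})$ for general, possibly nonsmooth, convex costs. Its regret is $\cO(T^{\min\{\alpha,1/4\}})$ when the strong convexity decays as $t^{-\alpha}$, and $\cO(\log T)$ for smooth costs with no strong convexity. These rates are optimal up to constants for each such system. For every other stabilizable system, convex costs force regret $\Omega(\sqrt T)$.
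\end{abstract}

\section{Introduction}

An online controller regulates a dynamical system while its cost function changes unpredictably. Its performance is measured by regret against the best fixed controller in a comparator class. A basic task is to identify which features of a problem determine the growth of the regret with the duration $T$.

For known linear systems, the usual answer is the curvature of the cost. Cohen et al.\ \cite{cohen} obtained $\cO(\sqrt T)$ regret for changing quadratic costs and Gaussian noise. Agarwal et al.\ \cite{agarwal1} obtained $\tilde{\cO}(\sqrt T)$ for convex costs and adversarial noise. Strong convexity gives polylogarithmic regret, both for stochastic noise \cite{agarwal2,ssh} and for adversarial noise \cite{foster,simchowitz}. Ito and Tsuchiya \cite{ito} extended both rates to unbounded stochastic noise.

Muthirayan, Yuan and Khargonekar \cite{myk} connected the two regimes. They combined the Disturbance Response Controller (DRC) with the adaptive step size of Bartlett, Hazan and Rakhlin \cite{bhr}. Their regret is $\tilde{\cO}(T^{\min\{\alpha,1/2\}})$ when the cost at time $t$ is $t^{-\alpha}$-strongly convex. Yan et al.\ \cite{yan} later studied varying curvature under bandit feedback.

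The exponents in \cite{myk} are those of Online Convex Optimization (OCO), but the formulation gives a reason to doubt that they are necessary. The noise has a known zero-mean distribution, the comparators are linear, and the best comparator is selected by its \emph{expected} cost. A linear cost therefore has expectation zero under every comparator. The standard $\sqrt T$ lower bound uses linear costs with random signs, so it does not apply. This leads to our question: {\it which systems admit regret below $\sqrt T$ with no curvature assumption on the costs?}

\subsection{Our Contribution}

We answer this question for full state observation and nondegenerate Gaussian noise. {\it Regret $o(\sqrt T)$ is attainable for all convex costs if and only if the system is controllable and has one input. For these systems the minimax regret is $\Theta(T^{1/4})$.} Table~\ref{tab} lists the results. One algorithm attains all the upper bounds, and it is told neither the curvature nor the smoothness. To our knowledge, no worst-case bound below $\sqrt T$ was known for general convex costs, even for a scalar system.

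\begin{table}[h]
\centering
\caption{Minimax regret for a fixed stabilizable system}
\label{tab}
\begin{tabular}{lcc}
\toprule
Costs & Controllable, one input & Any other system\\
\midrule
convex & $\Theta(T^{1/4})$ & $\Omega(\sqrt T)$\\
$t^{-\alpha}$-strongly convex & $\Theta(T^{\min\{\alpha,1/4\}})$ & $\Omega(T^{\min\{\alpha,1/2\}})$\\
convex and smooth & $\Theta(\log T)$ & $\Omega(T^{1/4})$\\
\bottomrule
\end{tabular}
\end{table}

An example explains the exponent. Take $x_{t+1}=u_t+w_t$ and costs $|u-s_t\epsilon x|$ with random signs $s_t$. Choosing the better of the gains $\pm\epsilon$ in hindsight saves about $\epsilon\sqrt T$. Either gain also increases the variance of the state, which costs about $\epsilon^3T$. The difference is largest at $\epsilon\approx T^{-1/4}$. Our main work is to show that no convex costs do more harm, in any state dimension.

\subsection{Other Related Work}

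{\it Covariance Methods}: Cohen et al.\ \cite{cohen} extract a static gain from a steady-state covariance by regression, and show that the true covariance tracks a slowly varying target. We use both ideas. Their quadratic costs are linear in the covariance. A general convex cost need not be convex in it, so we update a DRC and evaluate the gradient at the extracted gain.

{\it Fast Rates in OCO}: A curved feasible set can replace curvature of the losses, under a growth condition on the gradients or a stochastic assumption on the losses \cite{huang,tsuchiya}. Our mechanism is related, but needs neither condition. The form of our step size and the balancing rule for its regularization follow \cite{bhr}. Quadratic surrogates centered at the played point appear in \cite{metagrad}, and the use of smoothness to bound squared gradients appears in \cite{srebro}.

{\it Notation}: The spectral, Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$, and $\ip XY=\tr(X^\top Y)$. We write $[X;Y]$ for vertical stacking, $e_i$ for the standard basis vectors, and $A_K=A+BK$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $A,B,W,L,R,\rho$ introduced below.

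\section{Problem Preliminaries}

The system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=w_0,
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^{d_u}$. Put $z_t=[x_t;u_t]$. An adversary fixes the costs $l_1,\dots,l_T$ in advance, where $T\ge2$. At time $t$ the controller $\mathcal C$ knows $x_{1:t}$ and $l_{1:t-1}$. It chooses $u_t$, pays $l_t(z_t)$, and then observes $l_t$. It may be nonlinear and randomized, provided $\E\norm{u_t}^2<\infty$.

A linear dynamic controller $\pi$ has the form
\[
s^\pi_{t+1}=A_\pi s^\pi_t+B_\pi x_t,\quad u_t=C_\pi s^\pi_t+D_\pi x_t,\quad s_1^\pi=0.
\]
Its trajectory is $z^\pi_t=\sum_{j=0}^{t-1}\Psi_\pi^{[j]}w_{t-1-j}$. Given $R\ge1$ and $\rho\in(0,1)$, the class $\Pi$ consists of those $\pi$ with $\norm{\Psi^{[j]}_\pi}\le R\rho^j$ for all $j$. As in \cite{myk,cohen}, the regret is
\begin{equation}
R_T(\mathcal C)=\sum_{t=1}^T\E\, l_t(z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\E\, l_t(z^\pi_t).
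\label{eq:regret}
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{as:sys}
The pair $(A,B)$ is known and stabilizable. The class $\Pi$ contains all static gains in a neighborhood of a stabilizing gain $K_0$. If $(A,B)$ is controllable, $K_0$ is chosen so that $A_{K_0}$ is nilpotent.
\end{assumption}
The condition on $\Pi$ holds once $\rho$ exceeds the spectral radius of $A_{K_0}$ and $R$ is large enough. Only the lower bounds use it.

\begin{assumption}\label{as:noise}
The $w_t$ are i.i.d.\ $N(0,W)$, and $W\succ0$ is known. We write $\chi=\norm W\norm{W^{-1}}$.
\end{assumption}
This is the model of \cite{cohen}. It differs from \cite{myk}, where the noise is bounded and the observation may be partial. We show after Theorem~\ref{thm:lower} that some restriction on the noise distribution is necessary.

\begin{assumption}\label{as:cost}
Each $l_t$ is convex, and
\[
|l_t(z)-l_t(z')|\le L\max\{\norm z,\norm{z'},1\}\norm{z-z'}.
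\]
\end{assumption}
This is the cost assumption of \cite{myk}. We write $\nabla l_t$ for a measurable choice of subgradient, and $H^l_t\ge0$ for the strong convexity modulus of $l_t$. A cost is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

\section{Online Control Algorithm}

Until Theorem~\ref{thm:lower}, the system is controllable and $d_u=1$. Replace $u$ by $u-K_0x$ and use the basis $B,A_{K_0}B,\dots,A_{K_0}^{n-1}B$. This invertible linear change of $z$ preserves the regret, and changes $L$, $R$, $H^l_t$ and $\beta$ by constant factors. We may thus assume
\begin{equation}
B=e_1,\qquad Ae_i=e_{i+1}\ \ (i<n),\qquad Ae_n=0.
\label{eq:canon}
\end{equation}
We first describe the steady state of a DRC, and then present the algorithm and its guarantees.

\subsection{Disturbance Response Controllers in Steady State}

A DRC is a square summable sequence $P=(M^{[j]})_{j\ge0}$ of rows in $\R^{1\times n}$. It applies the input $\sum_jM^{[j]}w_{t-1-j}$. Let $\omega_0,\omega_1,\dots$ be i.i.d.\ $N(0,W)$. The steady state $z(P)=[x(P);u(P)]$ is given by
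\begin{gather}
x(P)=\sum_{j\ge0}X^{[j]}\omega_j,\qquad u(P)=\sum_{j\ge0}M^{[j]}\omega_j,\nonumber\\
X^{[j]}=A^j+\sum_{i=1}^ne_iM^{[j-i]},\label{eq:X}
\end{gather}
where $M^{[j]}=0$ for $j<0$. Thus $X^{[0]}=I$ and $X^{[j+1]}=AX^{[j]}+BM^{[j]}$. All DRCs are driven by the same $\omega_j$. A stabilizing static gain $K$ corresponds to $P_K=(KA_K^j)_{j\ge0}$, for which $u(P_K)=Kx(P_K)$.

\begin{definition}
For a DRC $P$, let
\begin{align*}
\Sigma(P)&=\Cov x(P), \\
K(P)&=\E[u(P)x(P)^\top]\,\Sigma(P)^{-1},\\
\xi(P)&=\Sigma(P)^{-1/2}x(P),\\
\Gamma(P)&=[I;K(P)]\,\Sigma(P)^{1/2}.
\end{align*}
\end{definition}
Here $\Sigma(P)\succeq W$, the vector $\xi(P)$ is standard Gaussian, and $\Gamma(P)=\E[z(P)\xi(P)^\top]$. The next lemma is essentially from \cite{cohen}.

\begin{lemma}\label{lem:static}
{\it Let $K=K(P)$ and $\Sigma=\Sigma(P)\preceq\sigma W$, with $\sigma>1$. Then
\[
A_K\Sigma A_K^\top+W\preceq\Sigma,\qquad \Cov z(P_K)\preceq\Cov z(P).
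\]
Both $\norm{A_K^j}$ and $\norm{KA_K^j}$ are at most $\sqrt{\chi\sigma}\,(1-1/\sigma)^{j/2}$.}
\end{lemma}

Each $\pi\in\Pi$ acts as a DRC $P_\pi$ with $\Sigma(P_\pi)\preceq\sigma_0W$, where $\sigma_0=\chi R^2/(1-\rho^2)$. Put $R_M=\sqrt{\chi\sigma_0}$, $\bar\rho=\sqrt{1-1/\sigma_0}$ and $m=\lceil\log T/\log(1/\bar\rho)\rceil$, and define
\begin{align*}
\cP_\infty&=\{P:\norm{M^{[j]}}\le R_M\bar\rho^{\,j}\text{ for all }j\},\\
\cP&=\{P\in\cP_\infty:M^{[j]}=0\text{ for }j\ge m\}.
\end{align*}
Lemma~\ref{lem:static} gives $P_{K(P_\pi)}\in\cP_\infty$. From now on, $\sigma>1$ is a constant with $\Sigma(P)\preceq\sigma W$ on $\cP_\infty$, and $q=1-1/\sigma$. We use the weighted inner product
\[
\ip P{P'}_\gamma=\sum_{j\ge0}\gamma^{2j}\ip{M^{[j]}}{M'^{[j]}},\qquad\gamma=\frac{1+\bar\rho}2.
\]

The curvature comes from the following lemma. It says that no linear function of the state under one controller is perfectly correlated with a linear function of the state under a different controller.

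\begin{lemma}\label{lem:corr}
{\it Let $\kappa=\frac1{16\sigma^2\chi}\big(\frac{1-\gamma}{6n}\big)^{2n}$. For all $P,P'\in\cP_\infty$,
\[
\big\lVert\E[\xi(P')\xi(P)^\top]\big\rVert\le1-2\kappa\norm{P-P'}_\gamma^2 .
\]}
\end{lemma}

Both lemmas are proved in Appendix A.

\subsection{State Feedback with Adaptive Gradient Descent}

\subsubsection{Curvature Supplied by the System}

The controller maintains a DRC $P_t\in\cP$ but applies the static gain $K_t=K(P_t)$. Write $\Sigma_t=\Sigma(P_t)$ and $\Gamma_t=\Gamma(P_t)$.

\begin{definition}\label{def:grad}
With $\xi\sim N(0,I_n)$, let $f_t(\Gamma)=\E\,l_t(\Gamma\xi)$ and
\[
D_t=\E[\nabla l_t(\Gamma_t\xi)\xi^\top],\quad G_t=\norm{D_t}_F,\quad H_t=\ip{D_t}{\Gamma_t}.
\]
Let $g_t$ be the gradient, for $\ip\cdot\cdot_\gamma$, of the affine function
\[
P\mapsto\ip{D_t}{\E[z(P)\xi(P_t)^\top]}.
\]
\end{definition}

By \eqref{eq:X}, $g_t$ has at most $m+n$ nonzero blocks and is obtained from $D_t$ by matrix products. As in \cite{myk}, the expectation over the known noise distribution is evaluated exactly.

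\begin{theorem}\label{thm:curv}
{\it Let $P^*=P_{K^*}\in\cP_\infty$ for a stabilizing gain $K^*$. Put $d_t=\norm{P_t-P^*}_\gamma$ and $\bar d_t=\norm{P_{K_t}-P^*}_\gamma$. For every cost satisfying Assumption~\ref{as:cost}, we have $H_t\ge0$ and
\begin{align*}
f_t(\Gamma_t)-f_t(\Gamma(P^*))\le{}&(1+\kappa d_t^2)\ip{g_t}{P_t-P^*}_\gamma\\
&-\tfrac\kappa2H_td_t^2-c\,G_t\bar d_t^{\,3}.
\end{align*}}
\end{theorem}

The proof is in Appendix B. The two negative terms require only convexity of $l_t$. The quadratic term acts as strong convexity with modulus $\kappa H_t$. For a nonsmooth cost, $H_t$ can be tiny while $G_t$ is large, and the cubic term covers that case. The factor $1+\kappa d_t^2$ depends on the unknown comparator. We absorb it in the analysis by using a quartic potential.

\subsubsection{The Algorithm}

Algorithm~\ref{alg} uses $H_t$ where \cite{myk} uses a strong convexity modulus. Its regularizer $\lambda_t\norm{P-P_{K_t}}_\gamma^2$ is centered at the gain in use. The projection is taken in $\norm\cdot_\gamma$, so it clips each of the first $m$ blocks to its ball and sets the others to zero.

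\begin{algorithm}[h]
\caption{State Feedback with Adaptive Gradient Descent}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cP$, $\gamma$, $\kappa$, $S_0\ge1$. Set $P_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and apply $u_t=K_tx_t$, where $K_t=K(P_t)$
\STATE Observe $l_t$ and compute $G_t$, $H_t$, $g_t$
\STATE $\lambda_t=(G_t^4/S_{t-1})^{1/3}$
\STATE $S_t=S_{t-1}+\frac\kappa2H_t+\lambda_t$
\STATE $h_t=g_t+2\lambda_t(P_t-P_{K_t})$
\STATE $P_{t+1}=\mathrm{Proj}_{\cP}(P_t-h_t/S_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Main Results}

\begin{theorem}\label{thm:main}
{\it Let Assumptions \ref{as:sys}--\ref{as:cost} hold, with $(A,B)$ controllable and $d_u=1$. There is a constant $S_0$, independent of $T$ and of the cost sequence, for which Algorithm~\ref{alg} satisfies
\[
R_T\le C+C\sum_{t=1}^T\frac{G_t^2}{S_t}.
\]}
\end{theorem}

The proof, in Appendix C, splits the regret into a tracking error, a learning error and a comparator error. Theorem~\ref{thm:curv} controls the learning error. The tracking error arises because the gain changes over time. We bound it by the same sum, so the memory of the system costs no logarithmic factor.

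\begin{corollary}\label{cor}
{\it In the setting of Theorem~\ref{thm:main}, Algorithm~\ref{alg} satisfies all of the following.
\begin{enumerate}
\item For all convex costs, $R_T=\cO(T^{1/4})$.
\item If $\sum_{s\le t}H^l_s\ge\mu t^{1-\alpha}$ for all $t$, with $\mu,\alpha>0$, then $R_T=\cO(T^{\min\{\alpha,1/4\}})$.
\item If $H^l_t\ge\mu>0$ for all $t$, then $R_T=\cO(\log T)$.
\item If all costs are $\beta$-smooth, then $R_T=\cO(\log T)$.
\end{enumerate}}
\end{corollary}

The proof is in Appendix D. The last theorem shows that these rates are optimal and that neither condition on the system can be dropped.

\begin{theorem}\label{thm:lower}
{\it Let Assumptions \ref{as:sys} and \ref{as:noise} hold, with any $d_u\ge1$, and fix $\alpha,\beta>0$. There is a constant $\mu>0$ such that, for every controller, each bound below holds for some cost sequence of the stated type that satisfies Assumption~\ref{as:cost}.
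\begin{enumerate}
\item If $(A,B)$ is controllable and $d_u=1$, then $R_T=\Omega(T^{\min\{\alpha,1/4\}})$ for costs with $H^l_t\ge\mu t^{-\alpha}$, and $R_T=\Omega(\log T)$ for $\beta$-smooth costs.
\item Otherwise, $R_T=\Omega(T^{\min\{\alpha,1/2\}})$ for costs with $H^l_t\ge\mu t^{-\alpha}$, and $R_T=\Omega(T^{1/4})$ for $\beta$-smooth costs.
\end{enumerate}
The implied constants do not depend on the controller.}
\end{theorem}

The proof is in Appendix E. Taking $\alpha=1/2$ gives the lower bounds for general convex costs in Table~\ref{tab}.

The upper bounds have three limits. First, they concern a fixed system: the constants depend on the change of basis in \eqref{eq:canon}, and our $\kappa$ is at least exponentially small in $n$. Second, they use the order of expectation and infimum in \eqref{eq:regret}. Third, they do not hold for every zero-mean noise. Let $x_{t+1}=u_t+w_t$ with $w_t=\pm1$ equally likely, and let $l_t=|u-s_tx/2|$ with random signs $s_t$. Any controller pays at least $\frac12\E|x_t|\ge\frac12$ per step on average. The gains $\pm\frac12$ keep $|u_t|\le1$, so they have $\E|x_t|=1$ and pay $(1\mp s_t)/2$. The average regret against them is at least $\frac12\E|\sum_ts_t|=\Omega(\sqrt T)$.

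\section{Conclusion}

With Gaussian disturbances, the regret exponent for convex costs depends on the system. It is $1/4$ for controllable single-input systems, and no other system admits an exponent below $1/2$. For the former systems, the intermediate rates of \cite{myk} level off at $T^{1/4}$, and smoothness alone gives logarithmic regret. We have not treated partial observation, or determined which non-Gaussian distributions give the same rates.

\section*{Appendix A: Proofs of Lemmas \ref{lem:static} and \ref{lem:corr}}

\noindent{\em Proof of Lemma~\ref{lem:static}}: The recursion for $X^{[j]}$ gives $\Sigma=\Cov(Ax(P)+Bu(P))+W$. The residual $u(P)-Kx(P)$ is uncorrelated with $x(P)$. Hence
\[
\Cov z(P)\succeq[I;K]\Sigma[I;K]^\top,\qquad\Sigma\succeq A_K\Sigma A_K^\top+W.
\]
It follows that $A_K\Sigma A_K^\top\preceq(1-1/\sigma)\Sigma$, and so
\[
A_K^jW(A_K^j)^\top\preceq(1-1/\sigma)^j\sigma W.
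\]
This bounds $\norm{A_K^j}$. It also bounds $\norm{KA_K^j}$, since $K=e_1^\top A_K$ by \eqref{eq:canon}. Iterating the inequality for $\Sigma$ gives $\Sigma\succeq\sum_jA_K^jW(A_K^j)^\top=\Sigma(P_K)$. Therefore $\Cov z(P_K)\preceq\Cov z(P)$. $\blacksquare$

\medskip
\noindent{\em Proof of Lemma~\ref{lem:corr}}: Write $x=x(P)$ and $x'=x(P')$. Take any $b,b'$ such that $b^\top x$ and $b'^\top x'$ have variance one, and put $V=\Var(b^\top x-b'^\top x')$. Their correlation is $1-V/2$, and the norm in the lemma is the largest such correlation. It suffices to show $V\ge4\kappa\norm{P-P'}_\gamma^2$.

The coefficient of $\omega_0$ in $b^\top x-b'^\top x'$ is $(b-b')^\top$. Thus $(b-b')^\top W(b-b')\le V$, which gives $\Var((b-b')^\top x')\le\sigma V$. Consequently
\begin{equation}
\Var(b^\top(x-x'))\le2V+2\sigma V\le4\sigma V.
\label{eq:V}
\end{equation}
By \eqref{eq:X}, the coefficient of $\omega_j$ in $b^\top(x-x')$ is the $j$th Taylor coefficient $N_j$ of $b(\zeta)\Delta(\zeta)$, where
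\[
b(\zeta)=\sum_{i=1}^nb_i\zeta^i,\qquad\Delta(\zeta)=\sum_{j\ge0}(M^{[j]}-M'^{[j]})\zeta^j.
\]

Factor $b(\zeta)=a\prod_i(\zeta-\zeta_i)$, with at most $n$ factors, and put $\delta=(1-\gamma)/(2n)$. The open intervals of radius $\delta$ around the numbers $|\zeta_i|$ cannot cover $[\gamma,1]$. Choose $r\in[\gamma,1]$ outside them. For $|\zeta|=r$,
\[
|\zeta-\zeta_i|\ge\max\{\delta,|\zeta_i|-1\}\ge\tfrac\delta3(1+|\zeta_i|).
\]
Since $\norm b\le|a|\prod_i(1+|\zeta_i|)$, we get $|b(\zeta)|\ge(\delta/3)^n\norm b$ on this circle. Parseval's identity on the circle gives
\[
\sum_j\norm{N_j}^2\ge\sum_jr^{2j}\norm{N_j}^2\ge(\delta/3)^{2n}\norm b^2\norm{P-P'}_\gamma^2.
\]
Finally, $\norm b^2\ge1/(\sigma\norm W)$, so
\[
\Var(b^\top(x-x'))\ge\frac{(\delta/3)^{2n}}{\sigma\chi}\norm{P-P'}_\gamma^2.
\]
Together with \eqref{eq:V}, this proves the claim. $\blacksquare$

\medskip
\noindent{\em Estimates used below}: For $P\in\cP_\infty$, the coefficients of $z(P)$ are bounded by $C\bar\rho^{\,j}$. Since $\bar\rho<\gamma$, Eq.~\eqref{eq:X} and the Cauchy--Schwarz inequality give, for any DRCs $P'$ and $P''$,
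\begin{equation}
\big\lVert\E[(z(P')-z(P''))z(P)^\top]\big\rVert\le C\norm{P'-P''}_\gamma.
\label{eq:weak}
\end{equation}
So $\Cov z(P)$ is bounded and Lipschitz on $\cP_\infty$. Let $P,P'\in\cP_\infty$, $K=K(P)$ and $K'=K(P')$. As $\Sigma(\cdot)\succeq W$, we obtain
\begin{align}
\norm{\Sigma(P)-\Sigma(P')}+\norm{K-K'}&\le C\norm{P-P'}_\gamma,\label{eq:lip1}\\
\norm{P_K-P_{K'}}_\gamma&\le C\norm{K-K'}.\label{eq:lip2}
\end{align}
For \eqref{eq:lip2}, apply Lemma~\ref{lem:static} to the identity
\[
KA_K^j-K'A_{K'}^j=e_1^\top\sum_{i=0}^jA_K^iB(K-K')A_{K'}^{j-i}.
\]
Lemma~\ref{lem:static} also gives $\norm K+\norm{P_K}_\gamma\le C$. Assumption~\ref{as:cost} and \eqref{eq:weak} then yield
\begin{equation}
G_t\le C,\qquad |H_t|\le CG_t,\qquad\norm{g_t}_\gamma\le CG_t.
\label{eq:G}
\end{equation}

\section*{Appendix B: Proof of Theorem \ref{thm:curv}}

We drop the index $t$. Put $\Gamma^*=\Gamma(P^*)$ and $H^*=\norm{\Gamma^{*\top}D}_*$.

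\medskip
\noindent{\em Step 1, rotation invariance}: For every $\Gamma'\in\R^{(n+1)\times n}$ and every orthogonal $U$, convexity gives
\[
f(\Gamma')=f(\Gamma'U)\ge f(\Gamma)+\ip D{\Gamma'U-\Gamma}.
\]
Maximizing over $U$ gives $f(\Gamma)-f(\Gamma')\le H-\norm{\Gamma'^\top D}_*$. With $\Gamma'=\Gamma$, this shows $H\ge\norm{\Gamma^\top D}_*\ge0$. With $\Gamma'=\Gamma^*$, it shows
\begin{equation}
f(\Gamma)-f(\Gamma^*)\le H-H^*.
\label{eq:s1}
\end{equation}

\noindent{\em Step 2, decorrelation}: Since $P^*$ is static, $z(P^*)=\Gamma^*\xi(P^*)$. Let $O=\E[\xi(P^*)\xi(P)^\top]$. Definition~\ref{def:grad} and Lemma~\ref{lem:corr} give
\[
\ip g{P-P^*}_\gamma=H-\ip{\Gamma^{*\top}D}{O}\ge H-(1-2\kappa d^2)H^*.
\]
Multiply by $1+\kappa d^2$ and use $(1+y)(1-2y)\le1-y$. This yields
\begin{equation}
H-H^*\le(1+\kappa d^2)\ip g{P-P^*}_\gamma-\kappa d^2(H+H^*).
\label{eq:s2}
\end{equation}

\noindent{\em Step 3, a lower bound on $H+H^*$}: Write $D=[D_x;D_u]$, where $D_u$ is a single row. Then $\Gamma^\top D=\Sigma^{1/2}(D_x+K^\top D_u)$, and likewise for $\Gamma^*$. Both state covariances dominate $W$, so
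\[
\norm{D_x+K^\top D_u}_F\le CH,\quad\norm{D_x+K^{*\top}D_u}_F\le CH^*.
\]
The difference of these two matrices is the outer product $(K-K^*)^\top D_u$. Hence
\[
\norm{K-K^*}\,\norm{D_u}\le C(H+H^*).
\]
Also $G\le C(H+\norm{D_u})$ and $\norm{K-K^*}\le C$. Therefore $G\norm{K-K^*}\le C(H+H^*)$.

Since $K(P^*)=K^*$, Eqs.~\eqref{eq:lip1} and \eqref{eq:lip2} give $\bar d\le C\norm{K-K^*}$ and $\bar d\le Cd$. Thus $\frac\kappa2d^2(H+H^*)\ge cG\bar d^{\,3}$, and so
\[
\kappa d^2(H+H^*)\ge\tfrac\kappa2Hd^2+cG\bar d^{\,3}.
\]
Combining this with \eqref{eq:s1} and \eqref{eq:s2} completes the proof. $\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:main}}

The iterates depend only on the costs. They are therefore deterministic, and $z_t$ is a centered Gaussian vector. For centered Gaussian vectors $Z$ and $Z'$,
\begin{equation}
\Cov Z\preceq\Cov Z'\ \Longrightarrow\ \E\,l_t(Z)\le\E\,l_t(Z').
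\label{eq:order}
\end{equation}
Indeed, $Z'$ has the law of $Z$ plus an independent centered vector, and Jensen's inequality applies. From \eqref{eq:G} and $S_t\ge1$ we also have
\begin{equation}
\lambda_t\le CG_t,\quad\norm{h_t}_\gamma\le CG_t,\quad 0\le S_t-S_{t-1}\le C,
\label{eq:h}
\end{equation}
with constants that do not depend on $S_0$.

Fix $\pi\in\Pi$. Let $K^*=K(P_\pi)$, $P^*=P_{K^*}\in\cP_\infty$ and $\Gamma^*=\Gamma(P^*)$. The regret against $\pi$ equals
\begin{align*}
&\underbrace{\sum_t[\E\,l_t(z_t)-f_t(\Gamma_t)]}_{\text{tracking error}}
+\underbrace{\sum_t[f_t(\Gamma_t)-f_t(\Gamma^*)]}_{\text{learning error}}\\
&\quad+\underbrace{\sum_t[f_t(\Gamma^*)-\E\,l_t(z^\pi_t)]}_{\text{comparator error}}.
\end{align*}
Put $\mathcal E=\sum_tG_t^2/S_t$. We bound each term by $C+C\mathcal E$.

\medskip
\noindent{\em Tracking error}: By \eqref{eq:lip1} and \eqref{eq:h}, $\Sigma_t\preceq(1+\delta_t)\Sigma_{t+1}$, where $\delta_t=C_1G_t/S_t$ and $C_1$ does not depend on $S_0$. Fix $S_0$ so large that $\delta_t\le(1-q)/2$ always holds. Define $\epsilon_1=0$ and $\epsilon_{t+1}=q\epsilon_t+2\delta_t$, so that $\epsilon_t\le1$.

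We claim that $\Cov x_t\preceq(1+\epsilon_t)\Sigma_t$. This holds at $t=1$, since $\Cov x_1=W$. If it holds at $t$, Lemma~\ref{lem:static} gives
\begin{align*}
\Cov x_{t+1}&\preceq(1+\epsilon_t)(\Sigma_t-W)+W\\
&\preceq(1+q\epsilon_t)\Sigma_t\preceq(1+\epsilon_{t+1})\Sigma_{t+1}.
\end{align*}

Let $\varphi(s)=f_t(s\Gamma_t)$. By the claim and \eqref{eq:order}, $\E\,l_t(z_t)\le\varphi(1+\epsilon_t)$. We can write
\[
\varphi(s)-l_t(0)=\int[l_t(\Gamma_ty)-l_t(0)]\frac{e^{-\norm y^2/(2s^2)}}{(2\pi s^2)^{n/2}}\,dy.
\]
The bracket has absolute value at most $C(1+\norm y^2)$. Differentiating the density shows that $\varphi$ is smooth for $s>0$, with $|\varphi''|\le C$ on $[1,2]$. Since $H_t$ is a subgradient of $\varphi$ at $1$, we have $\varphi'(1)=H_t$. Hence
\[
\E\,l_t(z_t)-f_t(\Gamma_t)\le H_t\epsilon_t+C\epsilon_t^2\le C\Big(\frac{G_t^2}{S_t}+S_t\epsilon_t^2\Big).
\]
The Cauchy--Schwarz inequality gives $\epsilon_t^2\le C\sum_{s<t}q^{t-1-s}\delta_s^2$. By \eqref{eq:h}, $S_t\le S_s+C(t-s)$. Thus
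\[
\sum_tS_t\epsilon_t^2\le C\sum_sS_s\delta_s^2\le C\mathcal E,
\]
and the tracking error is at most $C\mathcal E$.

\medskip
\noindent{\em Learning error}: The projection is nonexpansive on the first $m$ blocks. The remaining blocks of $P^*$ have total squared norm $\tau\le C\bar\rho^{\,2m}\le C/T^2$. So $d_{t+1}^2\le d_t^2+\Delta_t$, where
\[
\Delta_t=-\frac2{S_t}\ip{h_t}{P_t-P^*}_\gamma+\frac{\norm{h_t}^2_\gamma}{S_t^2}+\tau.
\]
Let $\phi(y)=y/2+\kappa y^2/4$ and $\phi_t=\phi(d_t^2)$. Lemma~\ref{lem:corr} implies $\kappa d_t^2\le1/2$, so $\phi_t\le d_t^2$. As $\phi$ is increasing on $[0,\infty)$,
\[
\phi_{t+1}\le\phi_t+\tfrac12(1+\kappa d_t^2)\Delta_t+\tfrac\kappa4\Delta_t^2.
\]
By \eqref{eq:h}, $\Delta_t^2\le C(G_t^2/S_t^2+\tau)$. Rearranging gives
\begin{align*}
&(1+\kappa d_t^2)\ip{h_t}{P_t-P^*}_\gamma\\
&\qquad\le S_t(\phi_t-\phi_{t+1})+CG_t^2/S_t+CS_t\tau.
\end{align*}
We have $\sum_tS_t\tau\le C$. Summation by parts gives
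\[
\sum_tS_t(\phi_t-\phi_{t+1})\le S_0\phi_1+\sum_t(\tfrac\kappa2H_t+\lambda_t)d_t^2.
\]
Also $2\ip{P_t-P_{K_t}}{P_t-P^*}_\gamma\ge d_t^2-\bar d_t^{\,2}$, so
\[
(1+\kappa d_t^2)\ip{h_t-g_t}{P_t-P^*}_\gamma\ge\lambda_td_t^2-2\lambda_t\bar d_t^{\,2}.
\]
The last three displays yield
\begin{align*}
&\sum_t(1+\kappa d_t^2)\ip{g_t}{P_t-P^*}_\gamma\\
&\qquad\le C+C\mathcal E+\sum_t\big(\tfrac\kappa2H_td_t^2+2\lambda_t\bar d_t^{\,2}\big).
\end{align*}
By Theorem~\ref{thm:curv}, the learning error is therefore at most
\[
C+C\mathcal E+\sum_t\big(2\lambda_t\bar d_t^{\,2}-cG_t\bar d_t^{\,3}\big).
\]
A summand vanishes if $G_t=0$. Otherwise it is positive only when $\bar d_t<2\lambda_t/(cG_t)$. It is then at most
\[
C\lambda_t^3/G_t^2=CG_t^2/S_{t-1}.
\]
Since $S_t\le CS_{t-1}$, the learning error is at most $C+C\mathcal E$.

\medskip
\noindent{\em Comparator error}: Lemma~\ref{lem:static} and \eqref{eq:order} give $f_t(\Gamma^*)\le\E\,l_t(z(P_\pi))$. The vector $z_t^\pi$ has the law of the sum of the first $t$ terms of the series for $z(P_\pi)$. The remainder has $L^2$ norm at most $C\rho^t$. By Assumption~\ref{as:cost} and the Cauchy--Schwarz inequality, the comparator error is at most $\sum_tC\rho^t\le C$.

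All three bounds are uniform in $\pi$. $\blacksquare$

\section*{Appendix D: Proof of Corollary \ref{cor}}

We bound $\mathcal E=\sum_tG_t^2/S_t$ in each case.

\medskip
\noindent{\em Case 1, convex costs}: By convexity of $y^{4/3}$ and $G_t\le C$,
\[
S_t^{4/3}-S_{t-1}^{4/3}\ge S_{t-1}^{1/3}\lambda_t=G_t^{4/3}\ge cG_t^2.
\]
So $S_t\ge cU_t^{3/4}$, where $U_t=\sum_{s\le t}G_s^2$. Comparison with an integral gives $\mathcal E\le CU_T^{1/4}\le CT^{1/4}$.

\medskip
\noindent{\em Cases 2 and 3, strongly convex costs}: Put $F=\nabla l_t(\Gamma_t\xi)-\nabla l_t(0)$. Since $\E\xi=0$, we have $D_t=\E[F\xi^\top]$ and $H_t=\E[F^\top\Gamma_t\xi]$. Strong convexity gives
\[
H_t\ge H^l_t\norm{\Gamma_t}_F^2\ge H^l_t\tr W.
\]
Hence $\mathcal E\le(C/\mu)\sum_tt^{\alpha-1}$, with $\alpha=0$ in Case 3. This is $\cO(T^\alpha)$ in Case 2, where the bound of Case 1 also applies, and $\cO(\log T)$ in Case 3.

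\medskip
\noindent{\em Case 4, smooth costs}: Bessel's inequality and co-coercivity of the gradient give
\[
G_t^2\le\E\norm F^2\le\beta\,\E[F^\top\Gamma_t\xi]=\beta H_t.
\]
Thus $G_t^2\le(2\beta/\kappa)(S_t-S_{t-1})$, and $\mathcal E\le(2\beta/\kappa)\log(S_T/S_0)=\cO(\log T)$. $\blacksquare$

\section*{Appendix E: Proof of Theorem \ref{thm:lower}}

We draw the costs at random, independently of the noise, and bound the average regret from below. Some cost sequence then attains the bound. Multiplying our costs by a small constant enforces the prescribed $L$ and, for the smooth costs, $\beta$.

Put $A_0=A_{K_0}$ and $v=u-K_0x$. We choose $p\in\R^n$ with $p^\top Wp=1$ and a nonzero $b\in\R^{d_u}$, and set
\[
y=p^\top x,\qquad\nu=b^\top v/\norm b^2.
\]
Let $\pi_\theta$ be the static controller $v=\theta by$, for which $\nu=\theta y$. Denote its output by $y_t^\theta$. There is $\theta_0\in(0,1/2]$ such that $\pi_\theta\in\Pi$ for $|\theta|\le\theta_0$. The choice of $p$ and $b$ depends on the system.

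\begin{itemize}
\item[(I)] {\em Controllable, $d_u=1$.} Take $p^\top A_0=0$, which is possible since $A_0$ is nilpotent. Controllability gives $p^\top B\ne0$. With $b=1/(p^\top B)$, we have $y_{t+1}=\nu_t+p^\top w_t$.
\item[(II)] {\em Controllable, $d_u\ge2$.} Take $p^\top A_0=0$ and $p^\top Bb=0$. Then $y_{t+1}=p^\top Bv_t+p^\top w_t$.
\item[(III)] {\em Not controllable.} Take $p$ orthogonal to the reachable subspace, and any $b\ne0$. Then $y_t$ does not depend on the inputs.
\end{itemize}

In all cases $y_t^0\sim N(0,\varsigma_t^2)$ with $1\le\varsigma_t\le C$. In (II) and (III), $y_t^\theta=y_t^0$. In (I), $\varsigma_t=1$, and $y^\theta_t$ has standard deviation at most $(1-\theta^2)^{-1/2}\le1+\theta^2$.

Let $s_t$ be independent uniform signs, and let $\psi$ be even and convex. For every controller,
\begin{equation}
\E\,\psi(\nu_t-s_t\epsilon y_t)\ge\E\,\psi(\epsilon y_t)\ge\E\,\psi(\epsilon y_t^0).
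\label{eq:learner}
\end{equation}
The first inequality holds because $s_t$ is independent of $(y_t,\nu_t)$. The second is an equality in (III). In (I) and (II), it holds because $y_t$ is a standard Gaussian plus an independent shift.

\medskip
\noindent{\em Case 1, costs with $H^l_t\ge\mu t^{-\alpha}$}: We first construct a quadratic cost for which $K_0$ is nearly optimal. Let $Y\succ0$ solve $Y-A_0^\top YA_0=I$, and put
\[
Q(z)=x^\top Yx-(A_0x+Bv)^\top Y(A_0x+Bv)+N\norm v^2.
\]
This form is positive definite when the constant $N$ is large. Let $\mu_t=t^{-\alpha}$ for $t\le T$ and $\mu_{T+1}=0$. Put $\Lambda=\sum_t\mu_t$ and $\Phi_t=\E[x_t^\top Yx_t]$. Summation by parts gives
\begin{align*}
\sum_t\mu_t\E\,Q(z_t)={}&\Lambda\tr(YW)+N\sum_t\mu_t\E\norm{v_t}^2\\
&+\Phi_1-\sum_t(\mu_t-\mu_{t+1})\Phi_{t+1}.
\end{align*}
For $\pi_\theta$, this is at most $\Lambda\tr(YW)+C\theta^2\Lambda+C$. For any controller, stability of $A_0$ gives $\Phi_{t+1}\le C_2+C_2\sum_{s\le t}\E\norm{v_s}^2$, with $C_2$ independent of $N$. The last sum is then at most $C_2+C_2\sum_s\mu_s\E\norm{v_s}^2$. Taking $N\ge C_2$ makes the whole expression at least $\Lambda\tr(YW)-C_2$.

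Now let $0<\epsilon\le\theta_0$ and
\[
l_t(z)=|\nu-s_t\epsilon y|+\mu_tQ(z).
\]
Put $k=\sqrt{2/\pi}$. By \eqref{eq:learner}, the first term costs any controller at least $k\epsilon\varsigma_t$ on average. For $\theta=\pm\epsilon$, it costs $\pi_\theta$ at most $k(\epsilon-s_t\theta)\varsigma_t+2\iota\epsilon^3$, where $\iota=1$ in (I) and $\iota=0$ otherwise. Give $\theta$ the sign of $\sum_ts_t\varsigma_t$. By Khintchine's inequality, the average regret is at least
\[
c\,\epsilon\sqrt T-2\iota\epsilon^3T-C\epsilon^2\Lambda-C.
\]
Let $a=\min\{\alpha,1/4\}$ in (I), and $a=\min\{\alpha,1/2\}$ otherwise. Then $\Lambda\le2T^{1-a}$. Choosing $\epsilon=c'T^{a-1/2}$ with a small constant $c'$ gives regret $\Omega(T^a)$.

\medskip
\noindent{\em Case 2, smooth costs in (II) and (III)}: Let $r=T^{-1/4}$. Let $\psi(\zeta)=\zeta^2/2$ for $|\zeta|\le r$, and $\psi(\zeta)=r|\zeta|-r^2/2$ otherwise. Take $l_t=\psi(\nu-s_t\theta_0y)$, and put $\varphi_t(a)=\E\,\psi(a\theta_0y^0_t)$.

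By \eqref{eq:learner}, any controller pays at least $\varphi_t(1)$ on average. For $|\vartheta|\le1/2$, the comparator $\pi_{\vartheta\theta_0}$ pays $\varphi_t(1-s_t\vartheta)$. With $Z=\theta_0y_t^0$ and $a\ge1/2$,
\begin{align*}
\varphi_t'(1)&=\E[|Z|\min\{|Z|,r\}]\ge cr,\\
\varphi_t''(a)&=\E[Z^2\mathbf 1\{a|Z|\le r\}]\le Cr^3.
\end{align*}
Give $\vartheta$ the sign of $\sum_ts_t\varphi_t'(1)$. The average regret is at least $c|\vartheta|r\sqrt T-C\vartheta^2r^3T$. This is $\Omega(T^{1/4})$ when $|\vartheta|$ is a small constant.

\medskip
\noindent{\em Case 3, smooth costs in (I)}: Draw $\vartheta$ uniformly from $[-\theta_0,\theta_0]$. Given $\vartheta$, let $s_t\in\{\pm\theta_0\}$ now be i.i.d.\ with mean $\vartheta$. Take $l_t=(\nu-s_ty)^2$, and add $\nu^2$ to the last cost.

Let $a\in[0,\theta_0^2]$ solve $(1+a)(\theta_0^2-a)=\vartheta^2$, and put $\theta=\vartheta/(1+a)$. Then
\[
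\nu^2-2\vartheta\nu y+\theta_0^2y^2=(1+a)(\nu-\theta y)^2+a(y^2-\nu^2).
\]
Given $\vartheta$, we have $\E y_1^2=1$ and $\E y_{t+1}^2=\E\nu_t^2+1$. So the conditional expected total cost of any controller is
\[
(1+a)\sum_t\E(\nu_t-\theta y_t)^2+aT+(1-a)\E\nu_T^2.
\]
For $\pi_\theta$ this is at most $aT+C$. Averaging over $\vartheta$, the regret is at least $\sum_t\E(\nu_t-\theta y_t)^2-C$.

Given $s_{1:t-1}$, the pair $(y_t,\nu_t)$ is independent of $\vartheta$, and $y_t$ has second moment at least one. So the $t$th term is at least $\E\Var(\theta\mid s_{1:t-1})$. Since $a\le1$ decreases with $|\vartheta|$, we have $|\theta(\vartheta)-\theta(\vartheta')|\ge|\vartheta-\vartheta'|/2$. The variance formula for the Beta posterior then gives
\[
\E\Var(\theta\mid s_{1:t-1})\ge\tfrac14\E\Var(\vartheta\mid s_{1:t-1})=\frac{\theta_0^2}{6(t+1)}.
\]
Summing over $t$ gives regret $\Omega(\log T)$. $\blacksquare$

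\end{document}
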